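# Non-Convex Learning with Switching Byzantine Workers: The Near-Optimal Cost of Brief Attacks and Lost Majorities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth non-convex optimization with $m$ workers, $T$ rounds and gradient noise bounded by $V$, when the Byzantine workers change over time. The guarantee of Dorfman, Yehya and Levy (2024) needs an honest majority at all times, and its leading term grows with the Byzantine fraction $\delta$. We remove both restrictions. Our method, Dwell, finds a point whose gradient norm matches the rate of fault-free mini-batch SGD, up to additive terms. Corrupting one worker for $\ell$ consecutive rounds adds $\tilde O(V\sqrt\ell/(mT))$. A round in which *every* worker is corrupted adds a further $O(\sqrt{L\Delta}/T)$, where $L$ is the smoothness and $\Delta$ the initial gap. We prove that both costs are optimal up to logarithmic factors. For $S$ identity changes, the switching term in the squared gradient norm falls from $\tilde O(\delta V^2S/T)$ to $\tilde O(\delta^2V^2S/T)$. The guarantee holds with high probability for the last iterate, and the server runs in nearly linear time.

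## 1. Introduction

A server that trains a model on gradients from many workers must expect some of them to be faulty or hostile. Most of the theory fixes these *Byzantine* workers once and for all. In a long run, however, machines fail and recover, and an outage may briefly affect all of them.

Dorfman, Yehya and Levy (2024) quantified the effect of changing identities. With the best choice of aggregator and $\delta\ge 1/m$, the main theorem for their method DynaBRO (their Theorem 4.1) gives

$$\mathbb E\|\nabla f(\hat x)\|^2=\tilde O\left(\frac{L\Delta}{T}+V\sqrt{\frac{L\Delta\,\delta}{T}}+\frac{\delta V^2(S+1)}{T}\right)$$

for a random iterate $\hat x$, when the Byzantine set changes $S$ times. Thus extra workers do not help at a fixed $\delta$. A momentary fault is charged as much as a lasting one, and a single round without an honest majority voids the guarantee.

Under the same noise assumption, we prove

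$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(\frac{L\Delta}{T}+V\sqrt{\frac{L\Delta}{mT}}\right)+\tilde O\left(\frac{V^2}{mT}+\frac{\delta^2V^2(S+1)}{T}\right).\tag{1}$$

This is a special case of a bound that charges each fault by the square root of its duration and allows rounds with no honest worker. Treating $L,\Delta,V$ as constants and ignoring logarithms, the fault-free rate survives $(mT)^{3/4}$ faults of bounded duration, or $T^{3/4}/m^{1/4}$ fully corrupted rounds.

The main idea is that gradient estimates need only be accurate along the directions in which the server eventually moves. Section 3 develops the tools that ensure this. Section 4 presents the method and the main theorem. Section 5 gives lower bounds and removes the need to know the amount of corruption.

## 2. Preliminaries and Related Work

### 2.1. Problem Formulation and Assumptions

Let $f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi)$ on $\mathbb R^d$ have an $L$-Lipschitz gradient, and let $f(x_1)-\inf f\le\Delta$.

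**Assumption 2.1 (Bounded noise).** Stochastic gradients are unbiased, and $\|\nabla F(x;\xi)-\nabla f(x)\|\le V$ for all $x,\xi$, where $V>0$.

In round $t\in[T]$ the server broadcasts a point $x_t$. Each worker $i$ has a fresh independent sample $\xi_{t,i}$, and its honest message is $\nabla F(x_t;\xi_{t,i})=\nabla f(x_t)+z_{t,i}$.

The adversary sees the past and all current samples. It picks a set $\mathcal B_t$ of at most $\delta_0m$ workers and replaces their messages. Here $\delta_0<1/2$ is a fixed constant, and the actual fraction may be far smaller. The adversary may also declare the round a **takeover** and replace all $m$ messages. The server is told none of this.

An **episode** $e$ is a maximal interval of rounds during which a given worker belongs to $\mathcal B_t$. Write $\ell_e$ for its length and $R$ for the number of takeovers, and define

$$W=\sum_e\sqrt{\ell_e}+mR .$$

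Suppose that $R=0$, that $|\mathcal B_t|\le\delta m$, and that $\mathcal B_t$ changes at most $S$ times. There are then at most $\delta m(S+1)$ episodes, of total length at most $\delta mT$. By Cauchy–Schwarz,

$$W\le\delta m\sqrt{(S+1)T}.\tag{2}$$

**Notation.** The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\delta_0$, and $\tilde O(\cdot)$ also hides logarithms. For a failure probability $p\in(0,1]$, put

$$\beta=\tfrac12-\delta_0,\qquad\Lambda=\log(4mT^2/p),\qquad\theta=V\sqrt{2\Lambda},\qquad\rho_\ell=4\theta/\sqrt{\beta\ell}.$$

### 2.2. Related Work

**Switching workers.** The closest work is Dorfman et al. (2024), which combines multilevel Monte Carlo estimation with a consistency check between levels. Table 1 compares guarantees over schedules with $S$ changes.

*Table 1. Bounds on the squared gradient norm. Logarithms and the terms $L\Delta/T$, $\zeta^2/T$ and $V^2/(mT)$ are omitted. The parameter $\zeta$ depends on $L$ and $\sup|f|$.*

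| Method | Leading term | Switching | Takeovers |
|---|---|---|---|
| DynaBRO, Theorem 4.1 | $V\sqrt{L\Delta\delta/T}$ | $\delta V^2(S+1)/T$ | not covered |
| DynaBRO, Theorem 5.2 | $\zeta V\sqrt{(\delta^2+1/m)/T}$ | $V^2S/T$ | not covered |
| **Dwell** | $V\sqrt{L\Delta/(mT)}$ | $\delta^2V^2(S+1)/T$ | $(L\Delta+V^2)R^2/T^2$ |

Two qualifications apply. DynaBRO's bounds count only those of its own iterations that contain a change, and this number can be smaller than $S$. Our switching term also carries a higher power of the logarithm.

**Fixed workers and history.** Alistarh et al. (2018) and Allen-Zhu et al. (2021) filter workers using accumulated statistics. Scoring workers by inner products with the server's movement goes back to the former. Karimireddy et al. (2021) use momentum and centered clipping.

Shi et al. (2025) show that a $\delta$-dependent leading term is unavoidable if the server sees messages only through a worst-case robust aggregator. Our server keeps records for individual workers and lies outside that class. Kane et al. (2023) bound cumulative mean-estimation error by spectral filtering, for a fixed corrupted set.

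**Corrupted rounds.** Malinovsky et al. (2023) handle Byzantine majorities that arise from random client sampling in finite-sum problems. Jiang et al. (2026) analyze clipped SGD on a single gradient stream with a known budget of replacements.

**Online learning.** Our weighting rule is assembled from known ideas: betting (Orabona and Pál, 2016), surrogate losses for constraints (Cutkosky and Orabona, 2018), and summing learners over a multiscale dictionary (Cutkosky, 2019; Zhang et al., 2023).

## 3. Warm-up: Accuracy Along Revealed Directions

### 3.1. Motivation

An adversary can invent a gradient or hide one. An invented gradient is exposed as the direction of the next step, so workers can be scored against it. A hidden gradient is harder to handle, because its direction is unknown.

We therefore keep the server at its current point, doubling the batch size, until a large gradient appears. If one appears, it supplies a direction along which the last two batches disagree. If none ever appears, the point turns out to be nearly stationary. This plan needs one tool for faults inside a batch and another for faults that span many batches.

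### 3.2. Tree Clipping

A **block** $I$ consists of $\tau$ consecutive rounds at one point, where $\tau$ is a power of two. Let $\mu_I$ be the gradient at that point. The block is **intact** if it contains at most $\beta\tau/2$ takeovers. A **cell** is a pair $(i,J)$ of a worker and a dyadic subinterval of $I$.

**Algorithm 1 (Tree clipping).** For each scale $\ell=1,2,4,\dots,\tau$:

1. For every cell of length $\ell$, let $\tilde Y_{i,J}$ be its message if $\ell=1$. Otherwise, let it be the average of the values $Y$ of its two children.
2. Let $M_\ell$ be the coordinate-wise median of these $m\tau/\ell$ vectors.
3. Let $Y_{i,J}$ be the projection of $\tilde Y_{i,J}$ onto the ball of radius $\rho_\ell$ about $M_\ell$.

Return $Y_i=Y_{i,I}$ for $i\in[m]$.

The outputs always lie in a ball of radius $\rho_\tau$. Write $Y^\circ_{i,J}$ for the average of the honest messages that the cell would have contained, and put $Y_i^\circ=Y^\circ_{i,I}$. With high probability,

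$$\Big\|\sum_{t\in J}z_{t,i}\Big\|\le\theta\sqrt{|J|}\quad\text{for every worker $i$ and interval }J\subseteq[T].\tag{3}$$

For $H\subseteq[m]$, *count* every episode that meets $I$, except those that contain $I$ and belong to a worker outside $H$. Let $W_{I,H}$ be the sum of $\sqrt{\ell_e}$ over counted episodes, plus $m$ times the number of takeovers in $I$.

**Lemma 3.1.** *If (3) holds and $I$ is intact, then $\|Y_i-\mu_I\|\lesssim\theta$ for all $i$. Moreover, for every $H\subseteq[m]$,*

$$\tau\sum_{i\in H}\|Y_i-Y_i^\circ\|\lesssim\theta\,W_{I,H}.$$

### 3.3. Weighting the Workers

A **ledger** is the following online rule. Let $\bar N$ be the power of two in $[T,2T)$. For each worker $i$, dyadic interval $J\subseteq[\bar N]$ and sign $s=\pm1$, keep a stake $q_{i,J,s}$, initially $1/(m\bar N)$. The weights at step $n$ are

$$\tilde w_{n,i}=1+\sum_{J\ni n}(q_{i,J,+}-q_{i,J,-}),\qquad w_{n,i}=\max\{\tilde w_{n,i},0\}.$$

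On receiving losses $r_n\in[-1,1]^m$, set $\tilde r_{n,i}=0$ if $\tilde w_{n,i}<0<r_{n,i}$, and $\tilde r_{n,i}=r_{n,i}$ otherwise. Multiply each stake with $J\ni n$ by $1-s\tilde r_{n,i}/(2\sqrt{|J|})$, and advance to step $n+1$.

**Lemma 3.2.** *Consider $N\le T$ steps and a collection of runs, where run $e$ consists of a worker and an interval of $n_e$ steps. Let $H_n$ be the set of workers with no run containing $n$, and suppose $|H_n|\ge m/2$. For every loss sequence,*

$$\sum_{n\le N}\Big(\frac1m\sum_iw_{n,i}r_{n,i}-\frac1{|H_n|}\sum_{i\in H_n}r_{n,i}\Big)\lesssim\frac{1+\Lambda\sum_e\sqrt{n_e}}m .$$

The lemma is deterministic, so the losses may use directions chosen after the messages are seen.

## 4. Dwell: Robustness to Switches and Takeovers

The method takes a target $\epsilon>0$ and the parameters $L,\Delta,V,\delta_0,T,p$. If $\epsilon^2\ge L\Delta$, it returns $x_1$. Otherwise, let $b$ be the largest power of two not exceeding $\max\{1,c\epsilon^2T/(L\Delta)\}$, for a small constant $c$. For each level $j\ge0$ define

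$$\tau_j=2^jb,\qquad\epsilon_j=\Big(2-\frac1{j+1}\Big)\epsilon,\qquad a_j=j(j+1)\tau_j .$$

Every level has its own ledger. To **give feedback** $u$ to a level-$j$ block with outputs $Y_i$ and estimate $g$ means to send ledger $j$ the losses

$$r_i=\frac{\langle Y_i-g,u\rangle}{2\rho_{\tau_j}a_{j+1}}.$$

A ledger advances only when it receives feedback.

**Algorithm 2 (Dwell).** Start with $x=x_1$ and $j=0$. While at least $\tau_j$ rounds remain:

1. Query $x$ for $\tau_j$ rounds and apply tree clipping.
2. Form $g=\sum_iw_iY_i/\sum_iw_i$ with the current weights of ledger $j$. Use the plain average if all weights vanish.
3. If $\|g\|<\epsilon_j$, increase $j$ by one.
4. Otherwise, put $v=g/\|g\|$ and give feedback $(b+a_j)v$ to this block. If $j\ge1$, give feedback $-a_jv$ to the preceding block. Then set $x\leftarrow x-\frac{\epsilon}{2L}v$ and $j\leftarrow0$.

Return the last point $\hat x$.

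With linear-time median selection, the server uses $O(mT(d+\log T))$ operations. Define

$$\epsilon_{\rm sgd}=\sqrt{\frac{L\Delta}T}+\Big(\frac{L\Delta V^2}{mT}\Big)^{1/4},\qquad\epsilon_{\rm adv}=\sqrt{L\Delta}\,\frac RT+\Lambda^5V\Big(\frac1{\sqrt{mT}}+\frac W{mT}\Big).$$

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $\delta_0$, for which the following holds. Under Assumption 2.1, for every $\epsilon>0$ and every adversary, with probability at least $1-p$,*

$$\epsilon\ge C(\epsilon_{\rm sgd}+\epsilon_{\rm adv})\quad\Longrightarrow\quad\|\nabla f(\hat x)\|\le3\epsilon .$$

*Here $W$ and $R$ take their realized values.*

**Corollary 4.2.** *If $R=0$, $|\mathcal B_t|\le\delta m$, and the Byzantine set changes at most $S$ times, then Dwell with a suitable $\epsilon$ satisfies (1).*

To obtain the corollary, use (2) and take $p=T^{-3}$. The failure event contributes at most $4L\Delta/T$, because $\|\nabla f(\hat x)\|\le2T\sqrt{L\Delta}$ always.

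*Proof sketch of Theorem 4.1.* Lemmas 3.1 and 3.2 bound the sum of $\langle g_I-\mu_I,u_I\rangle$ over blocks that receive feedback. The thresholds $\epsilon_j$ increase, so a long wait followed by a move adds a multiple of $\epsilon$ per round to this sum. A quick move does the same unless $f$ really decreases. So does a final wait at a point with a large gradient. Moves caused by takeovers can increase $f$, and we offset them against nearby moves using smoothness. These cases together cannot fill $T$ rounds. Appendix C gives the full proof. ∎

## 5. Optimality and Adaptivity

**Lower bounds.** Both costs of corruption are necessary, even in one dimension.

**Theorem 5.1.** *Fix any randomized algorithm with output $\hat x$. Each statement below holds for some one-dimensional instance satisfying our assumptions.*

*(a) Let $1\le k\le\delta_0m$ and $k\le K\le kT$ be integers. An adversary with no takeovers, at most $k$ Byzantine workers per round and at most $K$ episodes forces, with probability at least $1/4$,*

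$$|f'(\hat x)|\ge\min\Big\{\frac{V\sqrt{kKT}}{50\,mT},\ \sqrt{L\Delta}\Big\}.$$

*(b) Let $1\le R_0\le T$ be an integer. With exact gradients and no episodes, an adversary with at most $R_0$ takeovers forces $|f'(\hat x)|\ge\sqrt{L\Delta}\,R_0/(16T)$ with probability at least $3/4$.*

In (a) we have $W\le\sqrt{kKT}$, so the square root is the right charge at every time scale $kT/K$. The choice $k=\delta m$ and $K=\delta m(S+1)$ matches the last term of (1) among schedules with that many episodes.

More generally, consider budgets $W\le W_0$ and $R\le R_0$, where $\max\{\sqrt T,mR_0\}\le W_0\le\lfloor\delta_0m\rfloor T$ and $T\ge4$. Taking $k=\lceil W_0/T\rceil$ and $K=\lfloor W_0^2/(kT)\rfloor$ gives a lower bound of order

$$\min\Big\{\sqrt{L\Delta},\ \frac{VW_0}{mT}+\sqrt{L\Delta}\,\frac{R_0}T\Big\}.$$

The term $\epsilon_{\rm sgd}$ is the rate of fault-free mini-batch SGD. It is optimal under bounded variance (Carmon et al., 2020; Arjevani et al., 2023). We do not prove a lower bound for its second summand under Assumption 2.1.

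**Unknown corruption.** The target $\epsilon$ is the only input that depends on $W$ and $R$. We can try several targets and validate the results, in the manner of Ghadimi and Lan (2013).

**Theorem 5.2.** *There is an algorithm, using neither $W$ nor $R$, and a constant $c'>0$ depending only on $\delta_0$, with the following guarantee. With probability at least $1-p$, if $R+1\le c'T/\Lambda^2$, then*

$$\|\nabla f(\hat x)\|\lesssim\epsilon_{\rm sgd}+\Lambda^2\epsilon_{\rm adv}.$$

Dorfman et al. asked whether adaptivity must weaken robustness to identity changes. For adaptivity to the Byzantine fraction, Theorem 5.2 shows that the loss is at most polylogarithmic. Unlike their adaptive method, ours still uses $L$ and $\Delta$.

## 6. Conclusion and Future Work

Under bounded noise, switching workers and lost majorities have additive costs in non-convex optimization, and we have determined both up to logarithmic factors. Our results are theoretical, and we have not optimized the logarithms. It remains open to remove them, to avoid storing a whole block at the server, and to treat heterogeneous data.

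## Appendix Outline

Appendices A and B prove Lemmas 3.1 and 3.2. Appendix C proves the main theorem, Appendix D the lower bounds, and Appendix E the adaptive guarantee.

## A. Analysis of Tree Clipping

We use a standard property of the coordinate-wise median (cf. Allouah et al., 2023). If at least $(\frac12+a)n$ of $n$ vectors lie within $r$ of $y$, then their median $M$ satisfies

$$\|M-y\|\le r/\sqrt a.\tag{4}$$

Indeed, in each coordinate at least $an$ of these nearby vectors are at least as far from $y$ as $M$ is. Summing squares over coordinates gives $an\|M-y\|^2\le nr^2$.

*Proof of Lemma 3.1.* Write $\mu=\mu_I$. Call scale $\ell$ **sound** if at least a $(1+\beta)/2$ fraction of its inputs $\tilde Y_{i,J}$ lie within $2\theta/\sqrt\ell$ of $\mu$. Scale $1$ is sound, since at most a $\delta_0+\beta/2=(1-\beta)/2$ fraction of the messages are corrupted.

At a sound scale, (4) gives $\|M_\ell-\mu\|\le3\theta/\sqrt{\beta\ell}$. By (3), the clipping ball then contains every $Y^\circ_{i,J}$ of that scale.

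At any scale, (4) with $a=1/2$ gives $\|M_{2\ell}-M_\ell\|\le\sqrt2\rho_\ell$. Summing this geometric series yields

$$\|Y_i-\mu\|\le7\rho_\ell\quad\text{for all $i$, whenever scale $\ell$ is sound.}\tag{5}$$

Taking $\ell=1$ proves the first claim.

For the second claim, split the part in $I$ of each counted episode into maximal dyadic cells, and **mark** them. Each episode gives at most two cells of each length. Also mark the unit cells of all takeovers. The square roots of the lengths of the marked cells sum to at most $7W_{I,H}$.

Call a cell **covered** if each corrupted message in it lies in a marked subcell, possibly the cell itself. If all scales up to $|J|$ are sound, a covered cell satisfies

$$|J|\,\|Y_{i,J}-Y^\circ_{i,J}\|\le\frac{8\theta}{\sqrt\beta}\sum_{\text{marked }(i,J'),\ J'\subseteq J}\sqrt{|J'|}.\tag{6}$$

We prove this by induction on $|J|$. For a marked cell, both vectors lie in the clipping ball, and its diameter gives the bound. An unmarked covered unit cell has zero error. Any other covered cell has two covered children, and projection does not increase the distance to $Y^\circ_{i,J}$.

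The cells $(i,I)$ with $i\in H$ are covered. So (6) finishes the proof if all scales are sound.

Otherwise, let $\ell\ge2$ be the first unsound scale. More than a $(1-\beta)/2$ fraction of its cells have $\|\tilde Y_{i,J}-Y^\circ_{i,J}\|>\theta/\sqrt\ell$. At most a $\delta_0$ fraction of its cells are contained in an episode. Hence at least $\beta m\tau/(2\ell)$ cells have this error and are not contained in an episode.

Every episode meeting such a cell is counted, and every marked cell meeting it is a proper subcell. Both its children are therefore covered. Applying (6) to these children and summing gives

$$\frac{\beta m\tau}{2\ell}\,\theta\sqrt\ell\le\frac{56\,\theta}{\sqrt\beta}W_{I,H}.$$

Finally, (5) at scale $\ell/2$, together with (3), gives

$$\tau\sum_i\|Y_i-Y_i^\circ\|\lesssim\frac{m\tau\theta}{\sqrt\ell}\lesssim\theta W_{I,H}.\qquad∎$$

## B. Analysis of the Ledger

*Proof of Lemma 3.2.* Extend the sequence to $\bar N$ steps with zero losses and $H_n=[m]$. Put $w_n^*=(m/|H_n|)\mathbf 1_{H_n}\in[0,2]^m$. Since $w^*_{n,i}\ge0$, the definition of $\tilde r$ gives

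$$(w_{n,i}-w^*_{n,i})r_{n,i}\le(\tilde w_{n,i}-w^*_{n,i})\tilde r_{n,i}.\tag{7}$$

**One stake.** Fix $(i,J,s)$. Write $\alpha=1/(m\bar N)$, $\lambda=1/(2\sqrt{|J|})$ and $y_n=-s\tilde r_{n,i}$. Let $q_n$ be the stake at step $n$, and let $q$ be its final value. The update rule and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give

$$\lambda\sum_{n\in J}q_ny_n=q-\alpha,\qquad\lambda\sum_{n\in J}y_n\le\log(q/\alpha)+\tfrac14 .$$

For $0\le h\le2$ we have $h\log(q/\alpha)-q\le h\log(h/\alpha)-h\le h\Lambda-h$. Therefore

$$\sum_{n\in J}(h-q_n)y_n\le2\sqrt{|J|}\,(h\Lambda+\alpha).\tag{8}$$

**Decomposing the comparator.** Let $\phi_J\in\mathbb R^m$ be the average of $w_n^*-\mathbf 1$ over $J$. Put $h_J=\phi_J-\phi_P$, where $P$ is the parent of $J$, and put $h_J=\phi_J$ at the root. Then $\|h_J\|_\infty\le2$ and $w_n^*-\mathbf 1=\sum_{J\ni n}h_J$.

Apply (8) to each stake with $h=\max\{sh_{J,i},0\}$. Using (7) and $\sum_J\sqrt{|J|}\le4\bar N$, we obtain

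$$\sum_n\langle w_n-w_n^*,r_n\rangle\le16+2\Lambda\sum_J\sqrt{|J|}\,\|h_J\|_1.\tag{9}$$

**Bounding the coefficients.** Let $\mathbf 1_e$ be the indicator of the steps of run $e$. Then

$$\|w_n^*-w_{n'}^*\|_1\le4|H_n\triangle H_{n'}|\le4\sum_e|\mathbf 1_e(n)-\mathbf 1_e(n')|.$$

Averaging over $n\in J$ and $n'\in P$ bounds $\|h_J\|_1$. Run $e$ contributes at most $4\min\{1,2n_e/|J|\}$ to this bound. It contributes nothing unless $P$ meets the run without being contained in it, which happens for at most four intervals $J$ of each length. At the root it contributes at most $4n_e/\bar N$. Hence

$$\sum_J\sqrt{|J|}\,\|h_J\|_1\lesssim\sum_e\ \sum_{l=1,2,4,\dots}\sqrt l\,\min\{1,n_e/l\}\lesssim\sum_e\sqrt{n_e}.$$

Substitute into (9) and divide by $m$. ∎

## C. Proof of Theorem 4.1

If $\epsilon^2\ge L\Delta$, then $\|\nabla f(x_1)\|\le\sqrt{2L\Delta}\le3\epsilon$. Assume from now on that $\epsilon^2<L\Delta$.

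### C.1. Concentration

We use the inequality of Pinelis (1994): a sum of $n$ martingale differences in $\mathbb R^d$, each of norm at most $V$, has norm greater than $V\sqrt{2ns}$ with probability at most $2e^{-s}$. By a union bound, (3) fails with probability at most $p/2$.

For a block $I$ of length $\tau$, let $H_I$ consist of all workers except those that belong to $\mathcal B_t$ in each of the $\tau$ rounds preceding $I$. If there are fewer than $\tau$ preceding rounds, set $H_I=[m]$. This set is determined before the block begins, and $|H_I|\ge m/2$.

Let $\bar Y_I$ and $\bar Y_I^\circ$ be the averages of $Y_i$ and $Y_i^\circ$ over $H_I$, and put $Z_I=\tau\|\bar Y_I^\circ-\mu_I\|$. Conditionally on the past, $\chi_I=mZ_I^2/(4V^2\tau)$ satisfies $\mathbb P(\chi_I>s)\le2e^{-s}$, so $\mathbb Ee^{\chi_I/2}\le3$.

There are at most $T/\tau_j$ blocks of level $j$. By iterated conditioning and Markov's inequality, their values $\chi_I$ sum to at most $3T/\tau_j+2\Lambda$, except with probability $e^{-\Lambda}$. Cauchy–Schwarz then gives

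$$\sum_{I\text{ of level }j}Z_I\lesssim\frac{VT}{\sqrt{m\tau_j}}+\theta\sqrt{T/m}.\tag{10}$$

With probability at least $1-p$, (3) holds and (10) holds at every level. The rest of the proof is deterministic. Suppose, for a contradiction, that $\epsilon\ge C(\epsilon_{\rm sgd}+\epsilon_{\rm adv})$ and $\|\nabla f(\hat x)\|>3\epsilon$.

### C.2. Stays

The moves divide the rounds into **stays**. Every stay but the last is *completed* by a move. Unused rounds are included in the last stay.

If the last stay contains no block, its length is less than $b$. Otherwise, let $j$ be the level of its last block. For the analysis only, give that block the feedback

$$u=-\tau_j\nabla f(\hat x)/\|\nabla f(\hat x)\|.$$

Call a stay **spoiled** if one of its blocks receives feedback and is not intact. Call it **good** otherwise. A stay is at most four times as long as any of its blocks that receives feedback. Hence the spoiled stays have total length at most $8R/\beta$.

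Let $g_I$ and $u_I$ be the estimate and feedback of block $I$, and define

$$\Sigma=\sum_{I\text{ with feedback, in a good stay}}\langle g_I-\mu_I,u_I\rangle .$$

### C.3. Upper Bound on $\Sigma$

Fix a level $j$. Write $\tau=\tau_j$ and $\omega=a_{j+1}/\tau=2(j+1)(j+2)$. All feedback at this level has norm at most $a_{j+1}=\omega\tau$, so the losses lie in $[-1,1]$. Decompose

$$g_I-\mu_I=(g_I-\bar Y_I)+(\bar Y_I-\bar Y_I^\circ)+(\bar Y_I^\circ-\mu_I).$$

**First term.** A stay uses ledger $j$ at most once. The weights that formed $g_I$ are thus still current when its feedback arrives, and $\sum_iw_ir_i=0$.

To each episode $e$, associate the run of ledger steps whose blocks have all $\tau$ preceding rounds inside $e$. These windows are disjoint, so $n_e\le\ell_e/\tau$. The resulting sets in Lemma 3.2 are exactly the sets $H_I$. Summing over all level-$j$ blocks with feedback, that lemma gives

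$$\sum_I\langle g_I-\bar Y_I,u_I\rangle\lesssim\rho_\tau\omega\tau\,\frac{1+\Lambda W/\sqrt\tau}m\lesssim\omega\theta\,\frac{\sqrt\tau+\Lambda W}m .$$

Each summand has absolute value at most $2\rho_\tau\omega\tau\lesssim\omega\theta\tau$. Removing the blocks of spoiled stays therefore changes the sum by $O(\omega\theta R)$, and $R\le W/m$.

**Second term.** Blocks with feedback in good stays are intact. By Lemma 3.1, each contributes $O(\omega\theta W_{I,H_I}/m)$.

An episode counted in $W_{I,H_I}$ ends in $I$, starts in $I$, or starts in the preceding $\tau$ rounds. It is thus counted for at most three blocks of this level. The total contribution is $O(\omega\theta W/m)$.

**Third term.** This contributes at most $\omega\sum_IZ_I$, which is bounded by (10).

There are $O(\Lambda)$ levels, and $\sum_j(j+1)(j+2)2^{-j/2}$ converges. Summing over levels gives

$$\Sigma\lesssim\frac{VT}{\sqrt{mb}}+\Lambda^5V\Big(\sqrt{T/m}+\frac Wm\Big).\tag{11}$$

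### C.4. Descent

Number the completed stays in order. For stay $n$, let $\mu_n$ be the true gradient, $g_n$ the last estimate, and $v_n=g_n/\|g_n\|$. Suppose $G$ completed stays are good and $B$ are spoiled, so that $B\lesssim R/b$. For good stays, Lemma 3.1 gives $\|g_n-\mu_n\|\lesssim\theta$. We claim that

$$\sum_{n\text{ good}}\big(\|g_n\|-\langle\mu_n,v_n\rangle\big)\ge\frac{\epsilon G}4-O\Big(\frac{L\Delta}\epsilon+\theta B+\epsilon B^2\Big).\tag{12}$$

If $G<2B$, this holds because each summand equals $\langle g_n-\mu_n,v_n\rangle\ge-O(\theta)$.

Suppose $G\ge2B$. Summing the smoothness inequality over all moves gives

$$\sum_n\langle\mu_n,v_n\rangle\le\frac{2L\Delta}\epsilon+\frac{\epsilon(G+B)}4 .$$

Assign to each spoiled stay $n$, in turn, the two nearest good stays $n',n''$ that are not yet assigned. At most $3B$ indices are ever spoiled or assigned, so $n'$ and $n''$ lie within $3B$ of $n$. Each move changes the gradient by at most $\epsilon/2$. Thus

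$$\|\mu_n\|\le\tfrac12\big(\|g_{n'}\|+\|g_{n''}\|\big)+O(\theta+\epsilon B).$$

Using $\langle\mu_n,v_n\rangle\ge-\|\mu_n\|$ for spoiled stays, we get

$$\sum_{n\text{ good}}\langle\mu_n,v_n\rangle\le\frac12\sum_{n\text{ good}}\|g_n\|+\frac{\epsilon G}4+O\Big(\frac{L\Delta}\epsilon+\theta B+\epsilon B^2\Big).$$

Since $\|g_n\|\ge\epsilon$, this proves (12).

### C.5. Lower Bound on $\Sigma$ and Conclusion

A good stay $n$ completed at level $0$ contributes $b(\|g_n\|-\langle\mu_n,v_n\rangle)$ to $\Sigma$. If it is completed at level $j\ge1$, with preceding estimate $g'$, it contributes the same expression plus

$$a_j\langle g_n-g',v_n\rangle\ge a_j(\epsilon_j-\epsilon_{j-1})=\epsilon\tau_j .$$

Its length is $b$ in the first case and less than $2\tau_j$ in the second.

If the last stay is good and its last block has level $j$, it contributes at least $\tau_j(\|\nabla f(\hat x)\|-2\epsilon)\ge\epsilon\tau_j$. Its length is less than $4\tau_j$.

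Combining these contributions with (12) gives

$$\Sigma\ge\frac\epsilon4\Big(T-b-\frac{8R}\beta\Big)-O\Big(\frac{bL\Delta}\epsilon+\theta R+\frac{\epsilon R^2}b\Big).$$

Compare this with (11) and divide by $\epsilon T$. Using $\epsilon^2<L\Delta$ and $R\le W/m$, we obtain

$$1\le C_1\Big(\frac{bL\Delta}{\epsilon^2T}+\frac RT+\frac{R^2}{bT}+\frac V{\epsilon\sqrt{mb}}+\frac{\epsilon_{\rm adv}}\epsilon\Big),\tag{13}$$

where $C_1$ depends only on $\delta_0$.

Take $c=1/(2C_1)$ and $C\ge c^{-1/2}$. Then $c\epsilon^2T/(L\Delta)\ge1$, so $b$ lies between half this quantity and the quantity itself. The five terms in (13) are at most

$$c,\qquad\frac1C,\qquad\frac2{cC^2},\qquad\frac{\sqrt{2/c}}{C^2},\qquad\frac1C,$$

respectively. For large enough $C$ this contradicts (13). ∎

## D. Proof of Theorem 5.1

### D.1. Episodes

Put

$$\alpha=\min\Big\{\frac{\sqrt{kK/T}}{25m},\ \frac{2\sqrt{L\Delta}}V\Big\},\qquad\mu=\frac{V\alpha}2 .$$

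For $s=\pm1$, let $f_s(x)=Lx^2/2+s\mu x$ and $x_1=0$. An honest message is $Lx+Vy/2$, where $y\in\{\pm1\}$ has mean $s\alpha$. Both instances satisfy our assumptions. We construct an adversary under which the received signs are independent and uniform, for either $s$.

Split the workers into $\lceil k/2\rceil$ groups of size at most $3m/k$. Each group has one Byzantine member at a time, and the groups evolve independently. Fix a group of size $n$. Since $K\le kT$, we have $n\alpha\le1/8$.

The adversary maintains the conditional law $\pi$ of the Byzantine identity given the past signs. It starts from the uniform law $\pi^0$ and keeps $\pi$ in

$$\mathcal C=\Big\{\pi:\ \textstyle\sum_i\pi_i=1,\ |\pi_i-1/n|\le1/(2n)\text{ for all }i\Big\}.$$

**One round.** For $y\in\{\pm1\}^n$, define

$$P_i=\prod_{j\ne i}(1+s\alpha y_j),\qquad d_i=s\alpha\sum_{l\ne i}\pi_l\prod_{j<i,\ j\ne l}(1+s\alpha y_j).$$

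Neither quantity depends on $y_i$. Also $|P_i-1|\le2n\alpha\le1/4$ and $|d_i|\le2\alpha$. Telescoping each product gives

$$\sum_i\pi_iP_i=1+\sum_iy_id_i .$$

If worker $i$ is Byzantine, it observes the other signs and draws its own with mean $-d_i/(\pi_iP_i)$. This mean has absolute value at most $16n\alpha/3<1$. The joint probability of identity $i$ and signs $y$ is then $2^{-n}\pi_i'$, where

$$\pi_i'=\pi_iP_i-y_id_i .$$

Since $\sum_i\pi_i'=1$, the signs are uniform and $\pi'$ is the posterior law of the identity. Moreover, $\mathbb E_y\pi'=\pi$ and $|\pi_i'-\pi_i|\le5\alpha$.

**Switching.** Let $\pi''$ be the Euclidean projection of $\pi'$ onto $\mathcal C$. Herbster and Warmuth (2001) use a similar projection for tracking. The adversary changes the law of the identity from $\pi'$ to $\pi''$ by a maximal coupling, so it switches with probability $\nu=\frac12\|\pi'-\pi''\|_1$.

Let $\sigma$ be the sign vector of $\pi'-\pi''$, with coordinate average $\bar\sigma$. The point $\psi=\pi^0+(\sigma-\bar\sigma\mathbf 1)/(4n)$ lies in $\mathcal C$. The projection inequality gives

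$$\langle\pi'-\pi'',\pi''-\pi^0\rangle\ge\langle\pi'-\pi'',\psi-\pi^0\rangle=\frac\nu{2n}.$$

Hence, conditionally on the past signs,

$$\mathbb E\|\pi''-\pi^0\|^2\le\mathbb E\|\pi'-\pi^0\|^2-\frac{\mathbb E\nu}n\le\|\pi-\pi^0\|^2+25n\alpha^2-\frac{\mathbb E\nu}n .$$

Summing over rounds, the group makes at most $25n^2\alpha^2T$ switches in expectation. The total over all groups is at most $75m^2\alpha^2T/k\le K/8$.

Exceeding $K$ episodes takes at least $K+1-\lceil k/2\rceil\ge K/2$ switches, which has probability at most $1/4$. Let the adversary stop switching when its budget would be exceeded. For either $s$, the law of the signs is then within total variation $1/4$ of uniform.

The events $|f_+'(\hat x)|<\mu$ and $|f_-'(\hat x)|<\mu$ are disjoint. One of them has probability at most $1/2$ under uniform signs, and therefore at most $3/4$ on the corresponding instance. ∎

### D.2. Takeovers

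Put $h=\sqrt{\Delta/L}$, $P=16hT/R_0$ and $\mu=\Delta/P=\sqrt{L\Delta}\,R_0/(16T)$. For a shift $s$ uniform in $[0,P)$, define

$$f_s'(x)=-\mu+L\max\{0,\ h-\operatorname{dist}(x,s+P\mathbb Z)\}.$$

This derivative is $L$-Lipschitz. Each triangular bump has area $Lh^2=\mu P$, so $f_s$ is $P$-periodic. Since $f_s'\ge-\mu$, we have $f_s(x_1)-\inf f_s\le\mu P=\Delta$.

While its budget lasts, the adversary takes over every round whose query lies in a bump and reports $-\mu$ from all workers.

Consider the run of the algorithm in which every message equals $-\mu$. Its queries and output are independent of $s$, and each lies in a bump with probability $2h/P=R_0/(8T)$. By Markov's inequality and a union bound, with probability at least $3/4$ at most $R_0$ queries lie in bumps and the output does not.

On this event the actual run coincides with this one, and $|f_s'(\hat x)|=\mu$. Some fixed $s$ achieves at least the same probability. ∎

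## E. Proof of Theorem 5.2

Let $k^*=\lceil\log_2T\rceil$. For small $c'$, the hypothesis ensures $T\ge\max\{2,4(k^*)^2\}$. If this inequality fails, return $x_1$.

**Candidates.** For $k=1,\dots,k^*$, run Dwell afresh from $x_1$ with target $2^k\epsilon_{\rm sgd}$, failure probability $p/(4k^*)$, and

$$T_k=\lfloor T/(4k^2)\rfloor\ge T/(8k^2)$$

rounds. These runs use at most $T/2$ rounds. The last one returns $x_1$, because its target is at least $\sqrt{L\Delta}$.

Restricting to one run cannot increase $W$ or $R$. The condition of Theorem 4.1 therefore holds for run $k$ whenever

$$2^k\epsilon_{\rm sgd}\ge C'\big(k\,\epsilon_{\rm sgd}+\Lambda^2\epsilon_{\rm adv}\big),$$

for a constant $C'$. The least $k\ge1$ satisfying this has $2^k\epsilon_{\rm sgd}\lesssim\epsilon_{\rm sgd}+\Lambda^2\epsilon_{\rm adv}$. If $k\le k^*$, candidate $k$ has gradient norm at most $3\cdot2^k\epsilon_{\rm sgd}$. If $k>k^*$, the candidate $x_1$ satisfies the same bound.

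**Validation.** Query each candidate for one block of length $\tau$, the largest power of two not exceeding $T/(2k^*)$. Apply tree clipping, and return the candidate that minimizes $\|\frac1m\sum_iY_i\|$.

For small $c'$, all these blocks are intact. Lemma 3.1 with $H=[m]$ and Pinelis's inequality show that each estimate has error

$$O\Big(\frac{\theta W}{m\tau}+\frac\theta{\sqrt{m\tau}}\Big)=O(\epsilon_{\rm adv}).$$

The selected candidate's gradient norm is thus within $O(\epsilon_{\rm adv})$ of the best one. The failure probabilities are at most $p/4$ for the runs, $p/2$ for (3), and $2k^*e^{-\Lambda}\le p/4$ for the validation noise. ∎
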